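\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-2}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,enumerate,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\MH}{\mathcal{M}_{\mathrm{Haar}}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{How many fixed measurement bases does it take for approximate state designs to emerge at infinite temperature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming and Roth showed that if a small subsystem of a pure state is maximally mixed, then measuring the large remainder in a Haar random basis induces an approximate state $k$-design. We ask how far the Haar measure can be thinned out: how many bases must be fixed in advance so that, for every such state, their average design error in trace distance is at most $\epsilon$? Let the subsystem have dimension $d\geq2$, let $k\geq2$, let $\epsilon$ be below a universal constant, and let the remainder be sufficiently large in terms of $d,k,\epsilon$. For $k\leq d$ we prove that the answer is $\Theta(k/\epsilon+k^2/(d\epsilon^2))$. For $k>d$ we prove that $O(d\log(\e k/d)/\epsilon^2)$ bases suffice, and that this is optimal up to a factor $O(\log(1/\epsilon))$. The lower bounds hold for arbitrary bases, and the upper bounds are attained by random ones. The same bounds apply to the dimension of the smallest ancilla with which one basis serves all these states.
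\end{abstract}

\maketitle

Suppose that a large quantum system in a pure state $\ket\Psi$ has thermalized to infinite temperature on a subsystem $A$ of dimension $d$, so that $\Tr_{\bar A}\proj\Psi=\id/d$. If we measure the remainder $\bar A$ in an orthonormal basis $\mc B$, outcome $z$ occurs with some probability $p_z$ and leaves $A$ in a pure state $\psi_z=\proj{\psi_z}$. The \emph{design error} of this ensemble at order $k$ is
\begin{align}\label{eq:err}
 \err(\Psi,\mc B):=\frac12\Big\Vert\sum\nolimits_z p_z\psi_z^{\otimes k}-\MH\Big\Vert_1,
\end{align}
where $\MH$ is the average of $\psi^{\otimes k}$ over uniformly distributed pure states. The ensemble is an $\epsilon$-approximate $k$-design if this error is at most $\epsilon$. Such designs were found to emerge from chaotic dynamics in Refs.~\cite{Choi,Cotler,Ho}; see Ref.~\cite{Review} for a review.

Wilming and Roth \cite{WR} proved that thermalization alone accounts for this in generic bases. For each thermalized $\Psi$, almost every basis has a small design error once $M=\dim\mc H_{\bar A}$ is large. The order of the quantifiers matters here. Given any basis, we can use $d$ of its elements as the Schmidt vectors of a thermalized state, whose design error is then at least $1/3$ for all $d,k\geq2$. Some randomness in the basis is therefore necessary, and Ref.~\cite{WR} raises the task of reducing it, suggesting unitary designs for the purpose.

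In this work, we study the limit of this reduction over all families of bases. It is useful to allow for prior knowledge that the state lies in $\mc H_A\otimes\mc S$, where $\mc S\subseteq\mc H_{\bar A}$ is a fixed subspace of dimension $n$. The case $n=M$ means no prior knowledge. From now on, \emph{thermalized} means that $\ket\Psi\in\mc H_A\otimes\mc S$ has reduced state exactly $\id/d$ on $A$. For bases $\mc B_1,\ldots,\mc B_L$ of $\mc H_{\bar A}$ we set
\begin{align}
 \mc E:=\max_{\Psi\text{ thermalized}}\ \frac1L\sum_{j=1}^L\err(\Psi,\mc B_j).
\end{align}
The best achievable $\mc E$ is governed by $LM/n$, the number of outcomes per dimension of $\mc S$. For $k\leq d$ define
\begin{align}
 \lambda_-=\lambda_+:=\frac{k}{\epsilon}+\frac{k^2}{d\epsilon^2},
\end{align}
and for $k>d$ define
\begin{align}
\begin{split}
 \lambda_-&:=\frac{d}{\epsilon^2}\Big(1+\frac{\log(k/d)}{\log(1/\epsilon)}\Big),\\
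 \lambda_+&:=\frac{d}{\epsilon^2}\big(1+\log(k/d)\big).
\end{split}
\end{align}
Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\begin{theorem}\label{thm:main}
There is a universal $\epsilon_0>0$ with the following property. For all $d,k\geq2$ and $0<\epsilon\leq\epsilon_0$ there is an $n_0$ such that, for $M\geq n\geq n_0$ and $L\geq1$:
\begin{enumerate}[(a)]
\item If $LM/n\leq c\lambda_-$, then every choice of $L$ bases has $\mc E>\epsilon$.
\item If $LM/n\geq C\lambda_+$, then $L$ independent Haar random bases have $\mc E\leq\epsilon$ with probability at least $1-\exp(-cLMd\epsilon^2/k)$.
\end{enumerate}
\end{theorem}

The two parts match up to universal constants for all $k\leq d$. For $k>d$ they leave a gap $\lambda_+/\lambda_-\leq\min\{\log(\e k/d),\log(1/\epsilon)\}$, so they still match if either $k/d$ or $1/\epsilon$ is bounded. In particular, for a fixed subsystem the threshold is $\Theta(\epsilon^{-2})$ at fixed $k$ and $\Theta(\log k)$ at fixed $\epsilon$. In these regimes no construction improves on random bases by more than a constant factor.

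Part (a) applies a fortiori if approximately thermalized states are admitted. Part (b) extends to them by the continuity lemma of Ref.~\cite{WR}: a reduced state at trace distance $\delta<1/(2d)$ from $\id/d$ adds at most $2k\sqrt{d\delta}+d\delta$ to the error.

Haar random bases were also studied by Goldstein \emph{et al.} \cite{Goldstein}. The closest earlier derandomization that we know of is due to Mok, Haug, Ho and Preskill \cite{Mok}, who replace the Haar measure by an approximate unitary $2k$-design when the reduced state has low purity. For random states in place of random bases, Ghosh \emph{et al.} \cite{Ghosh} showed that the order $2k$ cannot be lowered. Even an approximate unitary $1$-design has $\Omega(M)$ elements, since it must map a pure state to a nearly maximally mixed one. Theorem~\ref{thm:main} needs a number of bases independent of $M$, although, unlike Ref.~\cite{Mok}, it does not provide efficient circuits.

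\emph{Few bases or few ancillas.}
For $n=M$ the theorem bounds the number $L$ of bases directly. The case $L=1$ gives a deterministic version. Append $a$ qubits in the state $\ket0$ to the original bath, and let $\mc S$ be the original bath inside the enlarged one, so that $M/n=2^a$. Then a single basis of the enlarged bath works for all thermalized states as soon as $2^a\geq C\lambda_+$, and none does if $2^a\leq c\lambda_-$. For fixed $d$ and a large bath, the optimal number of ancilla qubits is thus $2\log_2(1/\epsilon)+O(1)$ at fixed $k$, and $\log_2\log k+O(1)$ at fixed $\epsilon\leq\epsilon_0$. The guarantee holds for every Hamiltonian, at every time at which $A$ is thermalized, and even if the state is prepared by someone who knows the basis.

Two other lines of work have the same uniformity in the state. Fawzi, Hayden and Sen \cite{FHS} showed that a dimension-independent number of bases satisfies metric uncertainty relations. Adamczak \cite{Adamczak} found the optimal number, including a lower bound for arbitrary bases. The error there is a sum of absolute values over outcomes, so fluctuations of either sign count. In Eq.~\eqref{eq:err} they cancel, and a different lower bound argument is needed. Montanari and Zhou \cite{MZ} bounded how non-Gaussian the low-dimensional projections of a Gaussian point cloud can be; see also Ref.~\cite{BM}. Our proof of (b) combines analogues of their outer bounds with estimates for $k$-copy observables. Part (a), which assumes no randomness of the measurement, is our main contribution.

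\emph{Idea of the lower bound.}
We prove (a) for all \emph{rank-one measurements} on $\mc S\simeq\CC^n$. These are families of nonzero vectors $a_1,\ldots,a_N$ with $\sum_z\proj{a_z}=\id$, and their design error is again defined by Eq.~\eqref{eq:err}. As in Ref.~\cite{WR}, we encode a thermalized state by an isometry $X:\CC^d\to\CC^n$ through $\ket\Psi=d^{-1/2}\sum_i\ket i\otimes X\ket i$. Up to a complex conjugation, which does not affect the error, the unnormalized post-measurement vectors are $X^\dagger a_z/\sqrt d$. For $v\in\CC^d$ and any matrix $V$ with $d$ columns, put
\begin{align}
 F(v):=\frac{\proj v^{\otimes k}}{|v|^{2(k-1)}},\quad
 \mc M(V):=\frac1d\sum_zF(V^\dagger\ket z),
\end{align}
with $F(0)=0$. The design error equals
\begin{align}
 \phi(V):=\tfrac12\norm{\mc M(V)-\MH}_1,
\end{align}
evaluated at the isometry $V$ with rows $\bra{a_z}X$.

For a heuristic picture, take $d=k=2$ and $N=\lambda n$, and let $u_z=a_z/|a_z|$. If the columns $x_1,x_2$ of $\sqrt nX$ are independent Gaussian vectors, we recover the Haar moments on average. Giving $x_2$ a covariance matrix $K$ changes the variance of $\langle x_2|u_z\rangle$ to $\kappa_z=\bra{u_z}K\ket{u_z}$. One can make $|\kappa_z-1|$ at least of order $\lambda^{-1/2}$. However, normalization forces these shifts to average to zero, so they only guarantee an error of order $1/\lambda$.

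To obtain $\lambda^{-1/2}$, we choose $K$ after looking at $x_1$, so that $\kappa_z$ is correlated with $|\langle x_1|u_z\rangle|^2$. Related two-stage choices are used to beat random assignments in constraint satisfaction \cite{Barak} and to optimize spin glasses \cite{Subag}. The obstacle is that, for an arbitrary measurement, the $\kappa_z$ may fluctuate so strongly that the Taylor remainder exceeds the first-order gain. We therefore also consider the state in which $K$ is kept but $x_1$ is resampled. For this state the first-order term vanishes, and what is left is positive and dominates the remainder in question. Hence one of the two constructions succeeds.

\emph{Arbitrary measurements.}
Carrying this out for all $d$ and $k$ gives our first lemma. The proofs of all lemmas are in the appendices.

\begin{lemma}[Correlated columns]\label{lem:lower}
Let $d,k\geq2$, $k'=\min\{k,d\}$ and $\lambda\geq1$, and let $n$ be sufficiently large in terms of $d,k,\lambda$. For every rank-one measurement on $\CC^n$ with at most $\lambda n$ outcomes, some thermalized state has design error at least
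\begin{align}
 c\min\Big\{1,\ \frac{k'}{\lambda}+\frac{k'}{\sqrt{d\lambda}}\Big\}.
\end{align}
\end{lemma}

This bound stops growing at $k=d$. For much larger $k$, the moments resolve rapidly oscillating functions of the post-measurement state. A measurement that averages all of them to nearly zero yields a large matrix of rank at most $2N$ that is entrywise close to the identity. A theorem of Alon \cite{Alon} then bounds $N$ from below. Ref.~\cite{MSW} uses that theorem in a similar way for random Fourier features.

\begin{lemma}[High moments]\label{lem:high}
Let $d\geq2$, $0<\epsilon\leq c$, $k\geq d\epsilon^{-14}$ and $n\geq6d$. If a rank-one measurement on $\CC^n$ with $N$ outcomes has design error at most $\epsilon$ for every thermalized state, then
\begin{align}
 \frac Nn\geq c\,\frac{d\log(k/d)}{\epsilon^2\log(1/\epsilon)}.
\end{align}
\end{lemma}

\emph{Random bases.}
For the converse we use concentration of measure and a chaining argument over all thermalized states. The Lipschitz constant of $\phi$ alone would give an error of order $\sqrt{k/\lambda}$, which is sharp only if $k$ is comparable to $d$. For smaller $k$ we exploit that the ensemble is an exact $1$-design, which removes most of the gradient of any $k$-copy test. For larger $k$ we exploit that the contribution of each outcome is bounded independently of $k$.

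\begin{lemma}[Random bases serve all states]\label{lem:upper}
Let $d,k\geq2$, $M\geq n\geq d$, $M\geq2d+4$ and $\lambda=LM/n$. For $L$ independent Haar random bases,
\begin{align}
 \bE\,\mc E\leq r_M+C\begin{cases}k/\lambda+k/\sqrt{d\lambda},&k\leq d,\\ \sqrt{d\log(\e k/d)/\lambda},&k>d,\end{cases}
\end{align}
where $r_M$ depends only on $d,k,M$ and tends to zero as $M\to\infty$. Moreover, for $t>0$,
\begin{align}\label{eq:tail}
 \Prob[\mc E\geq\bE\,\mc E+t]\leq\exp(-cLMdt^2/k).
\end{align}
\end{lemma}

\emph{Proof of Theorem~\ref{thm:main}.}
For (a), project the $LM$ basis vectors onto $\mc S$, multiply them by $L^{-1/2}$, and discard those that vanish. This gives a rank-one measurement with $N\leq LM$ outcomes. Its moment operator is the average of those of the $L$ bases, so by convexity its design error is at most $\mc E$ for every thermalized state. Suppose that $\mc E\leq\epsilon$.

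Set $\lambda=\gamma\,(k'/\epsilon+k'^2/(d\epsilon^2))$ with a constant $\gamma\leq1/2$. Then $\lambda\leq2\gamma k'/\epsilon$ or $\lambda\leq2\gamma k'^2/(d\epsilon^2)$, and in both cases $k'/\lambda+k'/\sqrt{d\lambda}\geq\epsilon/\sqrt{2\gamma}$. If $\gamma$ and $\epsilon_0$ are small enough, Lemma~\ref{lem:lower} forces $N>\lambda n$. (For $\lambda<1$ this holds because $N\geq n$.) This proves (a) for $k\leq d$, and also for $d<k<d\epsilon^{-14}$, where $\lambda_-\leq15d/\epsilon^2$. Lemma~\ref{lem:high} covers the remaining $k$.

For (b), take $C$ and $n_0$ so large that Lemma~\ref{lem:upper} gives $\bE\,\mc E\leq\epsilon/2$, and apply Eq.~\eqref{eq:tail} with $t=\epsilon/2$. \qed

\emph{Conclusions.}
For a large bath, and with the error averaged over the basis, the Haar measure in the theorem of Wilming and Roth can be replaced by a list of bases whose length does not depend on the bath. We have determined the shortest length up to constants for $k\leq d$, and up to a factor $\log(1/\epsilon)$ in general. We have not closed this last gap, which is inherited from Alon's rank bound. We also have not optimized $n_0$. Some condition on $n$ is needed in (a), since for $n=d$ a measurement built from an exact design has zero error with finitely many outcomes. Further questions are whether lists of optimal length can consist of efficiently implementable bases, and how the thresholds depend on the spectrum of the reduced state at finite temperature.

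\begin{thebibliography}{99}
\bibitem{Choi} J. Choi \emph{et al.}, Nature \textbf{613}, 468 (2023).
\bibitem{Cotler} J. S. Cotler \emph{et al.}, PRX Quantum \textbf{4}, 010311 (2023).
\bibitem{Ho} W. W. Ho and S. Choi, Phys. Rev. Lett. \textbf{128}, 060601 (2022).
\bibitem{Review} D. K. Mark, M. Endres, M. Ippoliti, W. W. Ho, and S. Choi, \emph{Deep thermalization and Hilbert space ergodicity}, arXiv:2609.30248.
\bibitem{WR} H. Wilming and I. Roth, \emph{High-temperature thermalization implies the emergence of quantum state designs}, arXiv:2202.01669.
\bibitem{Goldstein} S. Goldstein, J. L. Lebowitz, C. Mastrodonato, R. Tumulka, and N. Zangh\`i, Commun. Math. Phys. \textbf{342}, 965 (2016).
\bibitem{Mok} W.-K. Mok, T. Haug, W. W. Ho, and J. Preskill, \emph{Nature is stingy: Universality of Scrooge ensembles in quantum many-body systems}, arXiv:2601.00266.
\bibitem{Ghosh} S. Ghosh, A. Mirani, Y. Quek, and M. Xu, \emph{Deep thermalization with and without quantum chaos}, arXiv:2511.08543.
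\bibitem{FHS} O. Fawzi, P. Hayden, and P. Sen, \emph{From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking}, arXiv:1010.3007.
\bibitem{Adamczak} R. Adamczak, \emph{Metric and classical fidelity uncertainty relations for random unitary matrices}, arXiv:1608.06658.
\bibitem{MZ} A. Montanari and K. Zhou, \emph{Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks}, arXiv:2206.06526.
\bibitem{BM} D. Bartl and S. Mendelson, \emph{Structure preservation via the Wasserstein distance}, arXiv:2209.07058.
\bibitem{Barak} B. Barak \emph{et al.}, \emph{Beating the random assignment on constraint satisfaction problems of bounded degree}, arXiv:1505.03424.
\bibitem{Subag} E. Subag, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{Alon} N. Alon, \emph{Perturbed identity matrices have high rank: Proof and applications}, Combin. Probab. Comput. \textbf{18}, 3 (2009).
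\bibitem{MSW} S. Mahabadi, S. Silwal, and T. Wagner, \emph{Random Fourier features in near-linear time}, arXiv:2610.14751.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997), Chap.~5.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Theorem~5.17.
\bibitem{Schechtman} G. Schechtman, \emph{A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem}, Lecture Notes in Math. \textbf{1376}, 274 (1989).
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes} (Springer, 1996), Corollary~2.2.8.
\bibitem{PS} I. F. Pinelis and A. I. Sakhanenko, \emph{Remarks on inequalities for large deviation probabilities}, Theory Probab. Appl. \textbf{30}, 143 (1986).
\bibitem{Zhang} G. Zhang, \emph{Berezin transform on compact Hermitian symmetric spaces}, Manuscripta Math. \textbf{97}, 371 (1998).
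\end{thebibliography}

\clearpage
\appendix
\onecolumngrid

\section{Auxiliary Lemmas}

We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_p$ for the Schatten norms. A \emph{Gaussian} vector or matrix has independent standard complex normal entries, $\bE|g_i|^2=1$. Derivatives refer to real coordinates. For a Gaussian $g\in\CC^d$ we have $\bE F(g)=d\,\MH$. A \emph{test} is a Hermitian operator $O$ on $\mc H_A^{\otimes k}$ with $\norm O\leq1$, and we put $f_O(v)=\Tr[OF(v)]$.

\begin{lemma}[Smoothness]\label{lem:smooth}
For matrices $V,V'$ of equal size with $d$ columns,
\begin{align}
 \norm{\mc M(V)-\mc M(V')}_1\leq\frac{\sqrt k}{d}\,(\norm V_2+\norm{V'}_2)\norm{V-V'}_2.
\end{align}
In particular, $\phi$ is $\sqrt{k/d}$-Lipschitz on isometries. For every test $O$, the gradient of $f_O$ is $Ck$-Lipschitz on $\CC^d$.
\end{lemma}
\begin{proof}
Let $|v|=1$ and $w=\vartheta v+\varrho v_\perp$, where $v_\perp\perp v$ is a unit vector and $\varrho\geq0$. For small real $s$ we have $F(v+sw)=|v+sw|^2P(\omega)$, where $\omega=s\varrho/(1+s\vartheta)$ and $P(\omega)$ projects onto $(v+\omega v_\perp)^{\otimes k}=\sum_j\binom kj^{1/2}\omega^j\ket j$. Here $\ket j$ are the orthonormal Dicke states. Expanding,
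\begin{align}
 P(\omega)=\proj0+\sqrt k\,(\omega\ket1\!\bra0+\text{h.c.})+k|\omega|^2(\proj1-\proj0)+\tbinom k2^{1/2}(\omega^2\ket2\!\bra0+\text{h.c.})+O(|\omega|^3).
\end{align}
The coefficient of $s$ in $F(v+sw)$ therefore has trace norm $2\sqrt{(\mathrm{Re}\,\vartheta)^2+k\varrho^2}\leq2\sqrt k|w|$, and that of $s^2$ has trace norm at most $Ck|w|^2$. By homogeneity, at any $v\neq0$ the first and second derivatives of $F$ along $w$ have trace norms at most $2\sqrt k|v||w|$ and $Ck|w|^2$. The first derivative extends continuously to $v=0$, so the claim about $f_O$ follows. Integration along a segment gives $\norm{F(v)-F(v')}_1\leq\sqrt k(|v|+|v'|)|v-v'|$. Now sum over the rows and use the Cauchy--Schwarz inequality.
\end{proof}

Let $b=\lfloor d/2\rfloor$, so that $2b\leq d\leq3b$, and let $Z=\id_b\oplus(-\id_b)\oplus0_{d-2b}$. For an integer $m\geq1$ define
\begin{align}
 p(t)=1-(1-t^2)^m,\qquad t\in[-1,1].
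\end{align}

\begin{lemma}[A bounded test]\label{lem:test}
If $m=1$ or $4m\leq k$, there is a test $O$ with $\Tr[O\psi^{\otimes k}]=p(\Tr[Z\psi])$ for all pure states $\psi$.
\end{lemma}
\begin{proof}
For $m=1$ take $Z\otimes Z$ on two of the copies. Otherwise measure $4m$ copies with the POVM $(\id\pm Z)/2$ and let $j$ count the outcomes $+$. The probability that a random half of these copies contains exactly $m$ such outcomes is $h_j=\binom jm\binom{4m-j}m/\binom{4m}{2m}$. Hence $\bE h_j=A_m(1-t^2)^m$, where $t=\Tr[Z\psi]$ and $A_m=4^{-m}\binom{2m}m$. The inequality of arithmetic and geometric means gives $h_j\leq h_{2m}=A_m^2/A_{2m}$. Also $A_{2m}/A_m=\prod_{i=m+1}^{2m}(1-\frac1{2i})\geq\frac12$. Assigning the value $1-h_j/A_m\in[-1,1]$ to the outcome $j$ defines $O$.
\end{proof}

Let $\alpha,\beta,\zeta$ be the squared norms of independent Gaussian vectors of dimensions $b$, $b$ and $d-2b$. For $\kappa\geq1/2$ put
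\begin{align}\label{eq:Q}
 r=\alpha+\kappa\beta+\zeta,\qquad t=\frac{\alpha-\kappa\beta}{r},\qquad Q(\alpha,\kappa)=\frac1d\,\bE_{\beta,\zeta}[r\,p(t)],\qquad q(\kappa)=\bE_\alpha Q(\alpha,\kappa).
\end{align}
For the test of Lemma~\ref{lem:test}, $q(\kappa)$ is the mean of $f_O/d$ on a Gaussian vector whose second block has been multiplied by $\sqrt\kappa$. In particular, $q(1)=\Tr[O\MH]$.

\begin{lemma}[Response of the test]\label{lem:response}
There is a universal $c_0\in(0,1/4]$ such that, if $m-1\leq c_0d$, then for all $\kappa\geq1/2$
\begin{align}
 |\partial_\kappa^2Q(\alpha,\kappa)|&\leq16m,\label{eq:R1}\\
 \chi:=-\bE\Big[\frac{\alpha-b}{\sqrt b}\,\partial_\kappa Q(\alpha,1)\Big]&\geq\frac{cm}{\sqrt d},\label{eq:R2}\\
 \bar q(\kappa):=q(\kappa)-q(1)-q'(1)(\kappa-1)&\geq c\min\{m(\kappa-1)^2,\kappa\}.\label{eq:R3}
\end{align}
\end{lemma}
\begin{proof}
We have $p''=2m(1-t^2)^{m-1}-4m(m-1)t^2(1-t^2)^{m-2}$, where the last term is absent for $m=1$. On $[-1,1]$,
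\begin{align}
 0\leq p\leq mt^2,\qquad0\leq tp'\leq2mt^2,\qquad|p''|\leq4m,\qquad p''\geq2m-6m(m-1)t^2.
\end{align}
Since $\partial_\kappa t=-\beta(1+t)/r$ and $\partial_\alpha t=(1-t)/r$,
\begin{align}\label{eq:derivs}
 \partial_\kappa(rp)=\beta\,[p-(1+t)p'],\qquad\partial^2_\kappa(rp)=\frac{\beta^2(1+t)^2}{r}p'',\qquad\partial_\alpha\partial_\kappa(rp)=-\frac{\beta(1-t^2)}{r}p''.
\end{align}
As $\beta\leq2r$ and $\bE\beta\leq d/2$, the second identity gives Eq.~\eqref{eq:R1}.

Now let $\kappa\in[1/2,2]$. The Gamma distribution satisfies $\bE[(\alpha-b)h(\alpha)]=\bE[\alpha h'(\alpha)]$. Hence $q''(\kappa)$ and $\sqrt b\,\chi$ both have the form $\bE[\Omega\,p''(t)]$, with $\Omega=\beta^2(1+t)^2/(dr)$ and with $\Omega=\alpha\beta(1-t^2)/(dr)$ at $\kappa=1$, respectively. In both cases $0\leq\Omega\leq16r/d$. Moreover $\bE\Omega\geq c_1$ for a universal $c_1>0$. Indeed, the event $\{\alpha,\beta\in[b/2,2b],\ \zeta\leq1\}$ has probability bounded below uniformly in $b$, and on it $r\leq7b$ and $1\pm t\geq1/14$. Next,
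\begin{align}\label{eq:rt}
 \bE[rt^2]\leq4\,\bE\frac{(\alpha-\beta)^2}{\alpha+\beta}+4(\kappa-1)^2\,\bE\beta\leq4+4b(\kappa-1)^2,
\end{align}
because $\alpha/(\alpha+\beta)$ is $\mathrm{Beta}(b,b)$-distributed and independent of $\alpha+\beta$, so that the first expectation on the right equals $2b/(2b+1)$. It follows that
\begin{align}
 \bE[\Omega\,p'']\geq2c_1m-Cm(m-1)\big(1/d+(\kappa-1)^2\big)\geq c_1m
\end{align}
for $|\kappa-1|\leq c_2/\sqrt m$, provided that $c_0$ and $c_2\leq1/2$ are small enough. This proves Eq.~\eqref{eq:R2}, and Eq.~\eqref{eq:R3} on this interval. We fix $c_2$, but may still decrease $c_0$.

It remains to show that $\bar q(\kappa)\geq c\kappa$ if $|\kappa-1|>c_2/\sqrt m$. For $m=1$ the function $q$ is convex by Eq.~\eqref{eq:derivs}, so $\bar q(\kappa)\geq c|\kappa-1|\geq c'\kappa$. Let $m\geq2$, so that $m\leq2c_0d$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have $|\alpha-b|,|\beta-b|\leq3\sqrt b$ and $\zeta\leq4$. Also $|\kappa-1|/(1+\kappa)\geq c_2/(3\sqrt m)$, and $3\sqrt b\leq c_2b/(6\sqrt m)$ for small $c_0$. On that event, therefore,
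\begin{align}
 |\alpha-\kappa\beta|\geq\frac{c_2\,b(1+\kappa)}{6\sqrt m},\qquad\frac{b(1+\kappa)}2\leq r\leq2b(1+\kappa),\qquad p(t)\geq1-\e^{-mt^2}\geq1-\e^{-(c_2/12)^2}.
\end{align}
Thus $q(\kappa)\geq c_3(1+\kappa)$ with $c_3>0$ independent of $c_0$. At $\kappa=1$, exchanging $\alpha$ and $\beta$ shows that $\bE[\beta p']=-\frac12\bE[rtp']$. Equations~\eqref{eq:derivs} and \eqref{eq:rt} then give $|q'(1)|\leq\bE[r(p+\frac32tp')]/d\leq16m/d$ and $q(1)\leq4m/d$. Hence $\bar q(\kappa)\geq(c_3-40c_0)(1+\kappa)$, and it suffices to take $c_0\leq c_3/80$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}

Fix a measurement with $N\leq\lambda n$ outcomes, and let $\epsilon$ be its largest design error over thermalized states. In this appendix, $o(1)$ and $O(\cdot)$ refer to $n\to\infty$ at fixed $d,k,\lambda$, uniformly in the measurement. Put
\begin{align}
 w_z=|a_z|^2/n,\qquad u_z=a_z/|a_z|,\qquad\pi_z=\proj{u_z},\qquad\tau(\cdot)=\Tr[\cdot]/n.
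\end{align}
Then $\sum_zw_z=1$ and $\sum_zw_z\pi_z=\id/n$. Take $m=\max\{1,\lfloor c_0k'\rfloor\}\geq c_0k'/2$. This choice is admissible in Lemmas~\ref{lem:test} and \ref{lem:response}, and we let $O$ be the corresponding test. For any $X\in\CC^{n\times d}$ define
\begin{align}
 \Phi(X)=\frac1d\sum_zw_z\,f_O(X^\dagger u_z).
\end{align}
If $X/\sqrt n$ is an isometry, then $|\Phi(X)-q(1)|\leq2\epsilon$. In general, the polar decomposition gives an isometry $X_0$ with $\Vert X/\sqrt n-X_0\Vert_2^2\leq\Vert X^\dagger X/n-\id\Vert_1$. By Lemma~\ref{lem:smooth}, for a random $X$ we thus have
\begin{align}\label{eq:admissible}
 \bE\Vert X^\dagger X/n-\id\Vert_1=o(1)\quad\Longrightarrow\quad|\bE\,\Phi(X)-q(1)|\leq2\epsilon+o(1).
\end{align}

\emph{Choice of weights.}
The set $J=\{z:w_z\geq1/(2N)\}$ satisfies
\begin{align}\label{eq:J}
 \sum_{z\in J}w_z\geq\frac12,\qquad\sum_{z\in J}\pi_z\leq2\lambda\,\id.
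\end{align}
Let $R_{zz'}=|\langle u_z|u_{z'}\rangle|^2$. Minimize $\frac12\sum_{z,z'\in J}y_zy_{z'}R_{zz'}^2-\sum_{z\in J}y_z$ over $y\in[0,\infty)^J$. A minimizer exists because the quadratic term is at least $\frac12\sum_zy_z^2$. Define $\theta_z=\sum_{z'\in J}y_{z'}R_{zz'}^2\geq0$ for all $z$. The optimality conditions say that $\theta_z\geq1$ for $z\in J$, with equality when $y_z>0$. Since $y_z\leq\theta_z$, we obtain
\begin{align}\label{eq:y}
 \theta_z\geq1\ \text{ and }\ y_z\leq1\quad(z\in J),\qquad\sum_{z\in J}y_z\theta_z\leq N.
\end{align}

\emph{Four random states.}
Let $G\in\CC^{n\times b}$ be Gaussian and put
\begin{align}
 \alpha_z=|G^\dagger u_z|^2,\qquad\xi_z=\frac{\alpha_z-b}{\sqrt b},\qquad H=\frac1{\sqrt\lambda}\sum_{z\in J}y_z\xi_z\pi_z,\qquad H_z=\bra{u_z}H\ket{u_z}.
\end{align}
Then $\bE\xi_z=0$, $\bE\xi_z^2=1$ and $\bE\xi_z^4\leq9$. Splitting $u_{z'}$ into its components along $u_z$ and orthogonal to it gives $\bE[\xi_{z'}|\alpha_z]=R_{zz'}\xi_z$. Consequently,
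\begin{align}\label{eq:cond}
 \bE[H_z|\alpha_z]=\frac{\theta_z}{\sqrt\lambda}\,\xi_z,\qquad\sigma^2:=\bE\,\tau(H^2)=\frac1{\lambda n}\sum_{z\in J}y_z\theta_z\leq1.
\end{align}
Define
\begin{align}
 K_\pm=\frac{(\id\pm H)^2+(3-\sigma^2)\id}{4},\qquad\kappa_z^\pm=\bra{u_z}K_\pm\ket{u_z}.
\end{align}
These satisfy $K_\pm\geq\id/2$, $\kappa_z^+-\kappa_z^-=H_z$ and $\sum_zw_z\bE\kappa_z^\pm=\bE\,\tau(K_\pm)=1$. With further independent Gaussian matrices $G',\Gamma\in\CC^{n\times b}$ and $\Gamma'\in\CC^{n\times(d-2b)}$, we form
\begin{align}
 X_\pm=(G,\ K_\pm^{1/2}\Gamma,\ \Gamma'),\qquad X'_\pm=(G',\ K_\pm^{1/2}\Gamma,\ \Gamma').
\end{align}
Given $G$, the vector $\Gamma^\dagger K_\pm^{1/2}u_z$ is $\sqrt{\kappa_z^\pm}$ times a Gaussian vector. By Eq.~\eqref{eq:Q},
\begin{align}\label{eq:values}
 \bE\,\Phi(X_\pm)=\sum_zw_z\,\bE\,Q(\alpha_z,\kappa_z^\pm),\qquad\bE\,\Phi(X'_\pm)=\sum_zw_z\,\bE\,q(\kappa_z^\pm).
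\end{align}

\emph{The four states are asymptotically thermalized.}
We check the hypothesis of Eq.~\eqref{eq:admissible}. Write $H=\lambda^{-1/2}B^\dagger\mathrm{diag}(\xi)B$, where $B$ has rows $\sqrt{y_z}\bra{u_z}$ for $z\in J$. Equations~\eqref{eq:J} and \eqref{eq:y} give $\norm B^2\leq2\lambda$. Hence $\Tr H^4\leq16\lambda^2\sum_z\xi_z^4$, which implies $\bE\,\tau(K_\pm^2)=O(1)$. Likewise $\sum_{z'\in J}y_{z'}R_{zz'}\leq2\lambda$, which implies $\bE H_z^4=O(1)$. The gradient of $\tau(K_\pm)$ with respect to $G$ is
\begin{align}
 \frac{1}{n\sqrt{\lambda b}}\sum_{z\in J}y_z(H_z\pm1)\,\pi_zG.
\end{align}
By Eq.~\eqref{eq:J}, its squared Hilbert--Schmidt norm is at most $\frac2{bn^2}\sum_z(H_z\pm1)^2\alpha_z$. The Gaussian Poincar\'e inequality therefore gives $\mathrm{Var}\,\tau(K_\pm)=O(1/n)$.

Now consider the entries of $X^\dagger X/n$, where $X$ is any of the four matrices and $K$ is the corresponding $K_\pm$. Entries between two columns outside the middle block converge in mean square to those of $\id$. Given $G$, the entry between columns $i$ and $j$ of the middle block has mean $\delta_{ij}\tau(K)$ and variance $\tau(K^2)/n$. Given all matrices except $\Gamma$, the entry between a middle column and another column $g$ has mean zero and variance $\bra gK\ket g/n^2\leq|g|^2\sqrt{n\tau(K^2)}/n^2$, whose expectation is $O(n^{-1/2})$. Thus Eq.~\eqref{eq:admissible} applies to all four matrices.

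\emph{The resampled states bound the fluctuations.}
Define
\begin{align}
 s_z^2=\sum_\pm\bE(\kappa_z^\pm-1)^2,\qquad\Xi_z=\sum_\pm\bE\min\{m(\kappa_z^\pm-1)^2,\kappa_z^\pm\}.
\end{align}
Since $\sum_zw_z\bE\kappa_z^\pm=1$, we have $\bE\,\Phi(X'_\pm)-q(1)=\sum_zw_z\bE\,\bar q(\kappa_z^\pm)$. Equations~\eqref{eq:R3} and \eqref{eq:admissible} yield
\begin{align}\label{eq:second}
 \sum_zw_z\Xi_z\leq C\epsilon+o(1).
\end{align}
Each $Y=\kappa_z^\pm-1$ is a polynomial of degree at most four in Gaussian variables. Hypercontractivity \cite{Janson} gives $\bE Y^4\leq9^4(\bE Y^2)^2$, and the Paley--Zygmund inequality then gives $\Prob[Y^2\geq\frac12\bE Y^2]\geq c$. As $\kappa_z^\pm\geq1/2$, we conclude that
\begin{align}\label{eq:PZ}
 \Xi_z\geq c\min\{1,ms_z^2\}.
\end{align}
For $z\in J$, Eqs.~\eqref{eq:y} and \eqref{eq:cond} imply $2s_z^2\geq\bE H_z^2\geq1/\lambda$. Together with Eqs.~\eqref{eq:J} and \eqref{eq:second}, this proves
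\begin{align}\label{eq:bound1}
 \epsilon\geq c\min\{1,m/\lambda\}-o(1).
\end{align}

\emph{The correlated states give the first-order term.}
Let $\Delta_z=\bE[Q(\alpha_z,\kappa_z^-)-Q(\alpha_z,\kappa_z^+)]$. Equations~\eqref{eq:admissible} and \eqref{eq:values} give $\sum_zw_z\Delta_z\leq4\epsilon+o(1)$. We claim that for every $z$
\begin{align}\label{eq:pointwise}
 \Delta_z+C\,\Xi_z\geq\min\{1,\chi\theta_z/\sqrt\lambda\}.
\end{align}
Suppose first that $ms_z^2\leq1$. A Taylor expansion at $\kappa=1$, together with Eqs.~\eqref{eq:R1} and \eqref{eq:cond}, gives
\begin{align}
 \Delta_z\geq-\bE[H_z\,\partial_\kappa Q(\alpha_z,1)]-8ms_z^2=\frac{\chi\theta_z}{\sqrt\lambda}-8ms_z^2,
\end{align}
and $8ms_z^2\leq C\,\Xi_z$ by Eq.~\eqref{eq:PZ}. Suppose next that $ms_z^2>1$. Since $0\leq p\leq1$, we have $\Delta_z\geq-1-\bE\kappa_z^+$. Since $\kappa\leq4+\min\{m(\kappa-1)^2,\kappa\}$, this is at least $-5-\Xi_z$. In this case Eq.~\eqref{eq:PZ} gives $\Xi_z\geq c$, so $\Delta_z+C\,\Xi_z\geq1$ for large enough $C$. This proves the claim.

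Finally, we average Eq.~\eqref{eq:pointwise} with the weights $w_z$. Its right side is always nonnegative, and it is at least $\min\{1,\chi/\sqrt\lambda\}$ on $J$. By Eqs.~\eqref{eq:R2}, \eqref{eq:J} and \eqref{eq:second},
\begin{align}
 \epsilon\geq c\min\{1,m/\sqrt{d\lambda}\}-o(1).
\end{align}
This bound, Eq.~\eqref{eq:bound1} and $m\geq c_0k'/2$ prove the lemma for large $n$. \qed

\section{Proof of Lemma~\ref{lem:high}}

We use the following theorem of Alon \cite{Alon}. If a real $S\times S$ matrix has unit diagonal and off-diagonal entries of modulus at most $\eta$, where $S^{-1/2}\leq\eta<1/2$, then its rank is at least $c\log S/(\eta^2\log(1/\eta))$.

\emph{Oscillating tests.}
Split $v=(v',v'')\in\CC^b\oplus\CC^{d-b}$. For $T\in\CC^{b\times(d-b)}$ define
\begin{align}
 \varphi_T(v)=x\cos(y/x),\qquad x=|v'|^2,\qquad y=\mathrm{Re}\bra{v'}T\ket{v''},
\end{align}
with $\varphi_T(v)=0$ if $x=0$. Like $f_O$, this function is multiplied by $|s|^2$ when $v$ is multiplied by $s\in\CC$. Let $|v|=1$ and $k_1=\lfloor k/2\rfloor$. Then $x$ is the expectation value of a projector, and $y$ is that of an observable of norm at most $\norm T$. Measure these two observables on disjoint sets of $k_1$ copies, and let $\hat x,\hat y$ be the sample means. Assigning the value $\hat x\cos(\hat y/\hat x)$ to the result, or $0$ if $\hat x=0$, defines a test $O_T$. For $x>0$,
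\begin{align}
 |x\cos(y/x)-\hat x\cos(\hat y/\hat x)|\leq(1+|y|/x)\,|x-\hat x|+|y-\hat y|.
\end{align}
Here $|y|\leq\norm T\sqrt x$, $\bE|x-\hat x|\leq\sqrt{x/k_1}$ and $\bE|y-\hat y|\leq\norm T/\sqrt{k_1}$. If $x=0$, then $\hat x=0$ almost surely. Therefore $|\varphi_T(v)-f_{O_T}(v)|\leq|v|^2(1+2\norm T)/\sqrt{k_1}$ for all $v$. For every isometry $X$, the hypothesis of the lemma now implies
\begin{align}\label{eq:osc}
 \frac1d\Big|\sum_z\varphi_T(X^\dagger a_z)-\bE\,\varphi_T(g)\Big|\leq2\epsilon+\frac{2(1+2\norm T)}{\sqrt{k_1}},
\end{align}
where $g\in\CC^d$ is Gaussian.

\emph{A short cosine sum that is small on a large region.}
Fix an isometry $X_1:\CC^b\to\CC^n$, let $\mc K$ be the orthogonal complement of its range, and put $v'_z=X_1^\dagger a_z$. For linear maps $W:\CC^b\to\mc K$ define
\begin{align}
 \Theta(W)=\frac1b\sum_{z:\,v'_z\neq0}|v_z'|^2\cos\ell_z(W),\qquad\ell_z(W)=\frac{\mathrm{Re}\bra{v'_z}W^\dagger\ket{a_z}}{|v_z'|^2}.
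\end{align}
The $\ell_z$ are real-linear, and $\Theta(0)=1$. Given $W$, choose an isometry $X_2:\CC^{d-b}\to\mc K$ whose range contains that of $W$, and set $T=W^\dagger X_2$ and $X=(X_1,X_2)$. Then $X$ is an isometry, $TX_2^\dagger=W^\dagger$ and $TT^\dagger=W^\dagger W$. In particular, $b\,\Theta(W)=\sum_z\varphi_T(X^\dagger a_z)$.

To bound the Gaussian average in Eq.~\eqref{eq:osc}, we integrate over $g''$ and distinguish whether $\alpha=|g'|^2$ exceeds $b/\epsilon$:
\begin{align}
 0\leq\bE\,\varphi_T(g)=\bE\Big[\alpha\,\e^{-|Wg'|^2/(4\alpha^2)}\Big]\leq\frac\epsilon b\,\bE\alpha^2+\frac b\epsilon\,\bE\,\e^{-\epsilon^2|Wg'|^2/(4b^2)}\leq2\epsilon b+\frac{4b^3}{\epsilon^3\norm W_2^2}.
\end{align}
The last step uses $\bE\,\e^{-s|Wg'|^2}=\det(\id+sW^\dagger W)^{-1}\leq1/(s\norm W_2^2)$. Since $d\leq3b$ and $\epsilon\sqrt k\geq1$, Eq.~\eqref{eq:osc} gives
\begin{align}\label{eq:small}
 |\Theta(W)|\leq C_1\epsilon\qquad\text{whenever}\quad\norm W_2\geq b/\epsilon^2\ \text{ and }\ \norm W\leq2\epsilon\sqrt k,
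\end{align}
with a universal $C_1\geq1$.

\emph{Packing.}
Let $\mc W$ be a maximal subset of $\{W:\norm W\leq\epsilon\sqrt k\}$ with pairwise Hilbert--Schmidt distances at least $\varrho=b/\epsilon^2$. The space of all $W$ has complex dimension $\nu=(n-b)b\geq nd/6$. Let $W$ have independent complex normal entries of variance $s^2=\epsilon^2k/(C_2(n-b))$. By the standard bound on the norm of a Gaussian matrix, $\norm W\leq\epsilon\sqrt k$ with probability at least $1/2$ if $C_2$ is a large universal constant. Multiplying volume by maximal density shows that any Hilbert--Schmidt ball of radius $\varrho$ has probability at most
\begin{align}
 \frac{(\varrho^2/s^2)^\nu}{\nu!}\leq\Big(\frac{\e\,C_2\,b}{\epsilon^6k}\Big)^\nu\leq\Big(\frac dk\Big)^{\nu/2}.
\end{align}
Here we used $\e\,C_2\epsilon\leq1$ and $\epsilon^{-7}\leq\sqrt{k/d}$. By maximality, the balls around the points of $\mc W$ cover $\{\norm W\leq\epsilon\sqrt k\}$. Hence $|\mc W|\geq\frac12(k/d)^{nd/12}\geq\epsilon^{-2}$.

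The matrix $(\Theta(W-W'))_{W,W'\in\mc W}$ has rank at most $2N$ by the addition formula for the cosine. It has unit diagonal, and its other entries are bounded by Eq.~\eqref{eq:small}. Alon's theorem with $\eta=C_1\epsilon<1/2$ gives $2N\geq c\,nd\log(k/d)/(\epsilon^2\log(1/\epsilon))$. \qed

\section{Proof of Lemma~\ref{lem:upper}}

Write the bases as $\{U_j^\dagger\ket z\}_z$ with independent Haar random $U_j\in\mathrm U(M)$. Then $\mc E=\max_X\frac1L\sum_j\phi(U_jX)$, where $X$ runs over the isometries $\CC^d\to\mc S\subseteq\CC^M$. On tuples of matrices we use the distance $(\sum_j\Vert V_j-V_j'\Vert_2^2)^{1/2}$. We need concentration of measure in the following form \cite{Meckes}: a $\Lambda$-Lipschitz function $f$ on $\mathrm U(M)^L$ satisfies
\begin{align}\label{eq:conc}
 \Prob[f\geq\bE f+t]\leq\exp\Big(-\frac{(M-2)t^2}{24\Lambda^2}\Big).
\end{align}
By Lemma~\ref{lem:smooth}, $\mc E$ is $\sqrt{k/(dL)}$-Lipschitz in $(U_1,\ldots,U_L)$, which proves Eq.~\eqref{eq:tail}.

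Let $\rho(X,Y)=\Vert XX^\dagger-YY^\dagger\Vert\leq\min\{1,2\norm{X-Y}\}$. For $0<s\leq1$, the usual volume argument gives an $s$-net of the isometries $X$, with respect to $\rho$, of size at most $(5/s)^{2nd}$. The next lemma adapts a midpoint argument of Schechtman \cite{Schechtman}.

\begin{lemma}[Chaining]\label{lem:chain}
Let $h$ be a $\Lambda$-Lipschitz function of $L$ isometries $V_j:\CC^d\to\CC^M$ that is invariant under $(V_j)_j\mapsto(V_jR)_j$ for $R\in\mathrm U(d)$. Put $h_X=h(U_1X,\ldots,U_LX)$. Then for $0<s\leq1$,
\begin{align}
 \bE\sup_{\rho(X,Y)\leq s}|h_X-h_Y|\leq C\Lambda s\sqrt{\frac{nd\log(5/s)}{M}}.
\end{align}
\end{lemma}
\begin{proof}
Fix $X$ and $Y$. By invariance we may assume that $X^\dagger Y\geq0$. Then $P=(X+Y)/2$ has rank $d$, and its range is orthogonal to that of $P'=(X-Y)/2$. If $\vartheta$ is the largest principal angle between the ranges of $X$ and $Y$, then $\norm{P'}=\sin(\vartheta/2)\leq\sin\vartheta=\rho(X,Y)$.

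Let the $R_j$ be independent Haar random unitaries on the orthogonal complement of the range of $P$, extended by the identity. Replacing $U_j$ by $U_jR_j$ does not change the distribution, and turns $h_X-h_Y$ into
\begin{align}
 h\big((U_j(P+R_jP'))_j\big)-h\big((U_j(P-R_jP'))_j\big).
\end{align}
For fixed $U_j$, this function on $\mathrm U(M-d)^L$ is $2\Lambda\norm{P'}$-Lipschitz. It is odd, so its mean is zero. By Eq.~\eqref{eq:conc}, the increments of $h_X$ are sub-Gaussian with respect to $C\Lambda\rho/\sqrt M$. Dudley's inequality \cite{VW} bounds the expected supremum by $C\Lambda M^{-1/2}\int_0^s\sqrt{2nd\log(5/t)}\,\mathrm dt$, which gives the claim.
\end{proof}

Both remaining cases use the representation $V=G(G^\dagger G)^{-1/2}$ of a Haar random isometry by a Gaussian $G\in\CC^{M\times d}$. Here $V$ is independent of $G^\dagger G$, and
\begin{align}\label{eq:polar}
 \Vert V-G/\sqrt M\Vert_2\leq\Vert G^\dagger G/M-\id\Vert_2,\qquad\bE\Vert G^\dagger G/M-\id\Vert_2^2=d^2/M.
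\end{align}
Let $D_k=\binom{d+k-1}{k}\geq kd/2$ be the dimension of the symmetric subspace.

\emph{The case $k>d$.}
The operator $\mc M(G/\sqrt M)-\MH$ is the average of $M$ independent copies of $F(g)/d-\MH$. Passing to the Hilbert--Schmidt norm on the symmetric subspace gives $\bE\,\phi(G/\sqrt M)\leq\sqrt{D_k/M}$. Bernstein's inequality in normed spaces \cite{PS} applies to an average of $M$ independent vectors whose norms have a bounded exponential moment. It states that the norm of the average exceeds its mean by $t\leq2$ with probability at most $\e^{-cMt^2}$. In our case the constants are universal, because the summands have trace norm at most $|g|^2/d+1$.

The event $\Vert G^\dagger G/M-\id\Vert_2^2\leq2d^2/M$ has probability at least $1/2$ and is independent of $V$. On it, Lemma~\ref{lem:smooth} and Eq.~\eqref{eq:polar} give $|\phi(V)-\phi(G/\sqrt M)|\leq C\sqrt{kd/M}$. Since $\phi(V)\leq1$, we obtain for all $t\geq0$
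\begin{align}
 \Prob[\phi(V)>r+t]\leq2\e^{-cMt^2},\qquad r:=C\sqrt{D_k/M}.
\end{align}
For fixed $X$, the variables $\max\{\phi(U_jX)-r,0\}$ are thus independent and sub-Gaussian with parameter $C/\sqrt M$. Their average has mean at most $C/\sqrt M$, and its fluctuations are sub-Gaussian with parameter $C/\sqrt{LM}$. We take the maximum over an $s$-net, and pass to all $X$ using Lemma~\ref{lem:chain} with $h=\frac1L\sum_j\phi(V_j)$ and $\Lambda=\sqrt{k/(dL)}$. This gives
\begin{align}
 \bE\,\mc E\leq C\sqrt{\frac{D_k}M}+C\sqrt{\frac{d\log(5/s)}\lambda}+Cs\sqrt{\frac{k\log(5/s)}\lambda}.
\end{align}
The choice $s=\sqrt{d/k}$ proves the claim with $r_M=C\sqrt{D_k/M}$.

\emph{The case $k\leq d$.}
For an isometry $V$, let $v=\sqrt M\,V^\dagger\ket z$ with a uniformly random $z$. Define $\eta(V)\geq0$ by $d\,\eta(V)^2=\min\bE|v-g|^2$, where the minimum is over all couplings of $v$ with a Gaussian $g\in\CC^d$. This rescaled Wasserstein distance is $d^{-1/2}$-Lipschitz in $V$ and invariant under $V\mapsto VR$. We first prove the deterministic bound
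\begin{align}\label{eq:transport}
 \phi(V)\leq Ck\Big(\frac{\eta(V)}{\sqrt d}+\eta(V)^2\Big).
\end{align}

Let $O$ be a test supported on the symmetric subspace. Decompose it as $O=\sum_{\ell=0}^kO_\ell$ into irreducible components under conjugation by $\mathrm U(d)$. On the unit sphere, $f_\ell(v)=\Tr[O_\ell\proj v^{\otimes k}]$ is a spherical harmonic of bidegree $(\ell,\ell)$. Its mean square is $\mu_\ell\norm{O_\ell}_2^2/D_k$, where
\begin{align}
 \mu_\ell=\prod_{i=0}^{\ell-1}\frac{k-i}{k+d+i}
\end{align}
are the eigenvalues of the Berezin transform, the integral operator with kernel $D_k|\langle v|w\rangle|^{2k}$ \cite{Zhang}. Put $\bar f(v)=|v|^2\sum_{\ell\geq2}f_\ell(v/|v|)$. Then $f_O-\bar f$ is a Hermitian form. Since $\bE\proj v=\id=\bE\proj g$, it has the same mean on $v$ and on $g$, and so
\begin{align}\label{eq:fbar}
 \Tr[O(\mc M(V)-\MH)]=\frac1d\,\bE[\bar f(v)-\bar f(g)].
\end{align}
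On every sphere about the origin, $\bar f$ is orthogonal to all polynomials of degree at most two. Gaussian integration by parts thus gives $\bE\nabla^2\bar f(g)=0$. Hence $\nabla^2\bar f=\nabla^2f_O-\bE\nabla^2f_O(g)$, and $\nabla\bar f$ is $Ck$-Lipschitz by Lemma~\ref{lem:smooth}.

The spherical Laplacian has eigenvalue $-4\ell(\ell+d-1)$ on $f_\ell$. For $\ell\geq2$ and $k\leq d$ we have $1+\ell(\ell+d-1)\leq\ell^2d$ and $\mu_\ell\leq(k/d)^22^{2-\ell}$. Since $\sum_\ell\norm{O_\ell}_2^2\leq D_k$, it follows that
\begin{align}
 \bE|\nabla\bar f(g)|^2=4d\sum_{\ell\geq2}\big(1+\ell(\ell+d-1)\big)\,\mu_\ell\frac{\norm{O_\ell}_2^2}{D_k}\leq18k^2.
\end{align}
Now expand $\bar f(v)$ around $g$ in Eq.~\eqref{eq:fbar}, using an optimal coupling. The linear term contributes at most $Ck\,\eta(V)/\sqrt d$ by the Cauchy--Schwarz inequality, and the remainder contributes at most $Ck\,\eta(V)^2$. Maximizing over $O$ proves Eq.~\eqref{eq:transport}.

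For a Haar random isometry, $\eta_M^2:=\bE\,\eta(V)^2$ tends to zero as $M\to\infty$. This follows from Eq.~\eqref{eq:polar}, the law of large numbers in Wasserstein distance for the rows of $G$, and the bound $\eta\leq2$. Apply Lemma~\ref{lem:chain} with $s=1$ to $h=(\frac1L\sum_j\eta(V_j)^2)^{1/2}$, for which $\Lambda=1/\sqrt{dL}$. It shows that $h_*=\max_Xh_X$ satisfies $\bE h_*\leq\eta_M+C/\sqrt\lambda$. Equation~\eqref{eq:conc} gives $\mathrm{Var}\,h_*\leq C/M$. By Eq.~\eqref{eq:transport}, $\mc E\leq Ck(h_*/\sqrt d+h_*^2)$, and hence
\begin{align}
 \bE\,\mc E\leq C\Big(\frac k{\sqrt{d\lambda}}+\frac k\lambda\Big)+Ck\Big(\eta_M+\frac1M\Big).
\end{align}
The last term depends only on $d,k,M$ and vanishes as $M\to\infty$, which completes the proof. \qed

\end{document}
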